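# The Price of Structural Disparity in Graph Neural Networks: How Badly Can One Size Fit?

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph neural network (GNN) trained on nodes of one homophily level can fail on nodes of another. Mao et al. (2023) bound this loss by a homophily term plus an aggregated feature distance, under assumptions that match test nodes to training nodes. Later work extends their bound to multi-hop averaging. We determine the optimal structural term on the contextual stochastic block model with subgroups. Our PAC-Bayes bound needs neither the feature distance nor the matching assumptions, and it accounts for the dependence between nodes. For one-hop mean aggregation, we evaluate its structural term up to a universal constant for all feature separations, all homophily ratios and all mean degrees at least one. The term is linear in the feature separation for weak features, with an optimal constant, and saturates for strong ones. For arbitrary $L$-hop GNNs on sparse graphs, away from the Kesten–Stigum threshold, we find its exact leading term from the higher-order homophily differences, with an error estimate valid at every depth. Below the threshold, the term is at most proportional to the feature separation. Above it, under a nondegeneracy condition, the term reaches constant order at logarithmic depth, however weak the features.

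## 1 Introduction

GNNs classify a node by combining the features around it. What this reveals depends on the node's homophily ratio, the fraction of its neighbors in its own class. Real graphs mix nodes of high and low homophily, and Mao et al. [1] showed that this *structural disparity* produces large differences in accuracy within one graph.

Their main theorem explains the effect through a subgroup generalization bound, built on that of Ma, Deng and Mei [2]. Consider one round of mean aggregation followed by a ReLU network $f$. With two classes, and with the weights, margin and confidence fixed, the theorem reads

$$
\mathcal L^0_m(f)\le \widehat{\mathcal L}^\gamma_{\rm tr}(f)+O\Big(\frac{2\rho}{\sqrt{2\pi}\,\sigma}\big(\epsilon_m+\rho\,|h_0-h_m|\big)+N^{-\alpha}\Big),\qquad 0<\alpha<\tfrac14 . \tag{1}
$$

Here $h_0$ and $h_m$ are the training and test homophily ratios, $\rho$ is the distance between the class means, and $\sigma$ is the noise scale after aggregation. There are $N$ training nodes, and $\epsilon_m$ is the largest aggregated feature distance from a test node to the training set. The proof assumes that the test nodes split into disjoint "near sets" of equal size, one per training node. It also assumes a concentration property of the loss difference itself. Deng et al. [3] extend (1) to multi-hop mean aggregation, keeping $\epsilon_m$, the factor $\rho^2$ and the rate $N^{-\alpha}$.

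These are upper bounds, and they leave two questions open. How much accuracy can a given homophily difference cost? How does that cost change when the network is deep and nonlinear?

**Present work.** We answer both questions with upper and lower bounds.

**First**, we prove a subgroup bound whose only nonvanishing term is the smallest possible one (Theorem 1). For the architecture in (1), on $n$ nodes of mean degree $d=\sigma^{-2}\ge1$ with fixed subgroup proportions, it gives

$$
\widehat{\mathcal L}^0_m(f)\le \widehat{\mathcal L}^\gamma_{\rm tr}(f)+|h_0-h_m|\min\Big\{\frac{\rho}{\sqrt{2\pi}\,\sigma},\ \frac1{\sqrt{2v}\,\sigma},\ \frac1{\sigma^2}\Big\}+\widetilde O\Big(\frac1{\sqrt N}+\sqrt{\frac dn}\Big), \tag{2}
$$

where $v=\max_{a\in\{0,m\}}h_a(1-h_a)$.

**Second**, we show that the middle term of (2), capped at one, is attained up to a universal factor for all parameter values, and that the constant $1/\sqrt{2\pi}$ is optimal (Theorem 2). We also show that (1) fails on this graph model if its extra assumptions are dropped.

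**Third**, we treat all $L$-hop GNNs (Theorem 3). Under the conditions stated there, the optimal term has order

$$
\min\Big\{1,\ \rho\Big(\sum_{k=1}^L d^k\big(h_0^{(k)}-h_m^{(k)}\big)^2\Big)^{1/2}\Big\},
$$

uniformly in $L$ and $\rho$, where $h^{(k)}$ is the $k$-hop homophily ratio. A theory for deeper message passing and higher-order homophily is listed as open in [1].

## 2 Preliminaries

**Graph model.** The generalized contextual stochastic block model with structure (CSBM-S) of [1] prescribes intra-class and inter-class edge probabilities for each subgroup. It leaves the edges between subgroups unspecified. We allow every symmetric block completion.

**Definition 1 (Generalized CSBM-S).** Each of $n\ge2$ nodes independently receives a uniform label $y_i\in\{\pm1\}$, an independent subgroup $a_i\in\{0,\dots,M\}$ with probabilities $\pi_a>0$, and a feature $x_i\sim\mathcal N(\mu_{y_i},I)$. Given these, pairs are joined independently. The edge probability is $p_{a_ia_j}$ if $y_i=y_j$ and $q_{a_ia_j}$ otherwise, where $p$ and $q$ are symmetric. Put

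$$
p^{(a)}=\sum_{a'}\pi_{a'}p_{aa'},\qquad q^{(a)}=\sum_{a'}\pi_{a'}q_{aa'},\qquad h_a=\frac{p^{(a)}}{p^{(a)}+q^{(a)}} .
$$

As in [1], the mean degree $d=(n-1)(p^{(a)}+q^{(a)})/2>0$ is the same for all $a$. We write $\rho=\|\mu_{+1}-\mu_{-1}\|>0$ and $\sigma=d^{-1/2}$, and let $p_{\max}$ be the largest edge probability.

**Node subgroups.** Let $V_a=\{i:a_i=a\}$. The training set $V_{\rm tr}$ is a uniformly random subset of $V_0$ of size $N\ge1$, and $V_{\rm tr}=V_0$ is allowed. We fix a test subgroup $V_m$ with $m\ge1$. Statements about an empty subgroup are void.

**Assumption 1 (GNN model).** The score of node $i$ is $f(g_i)\in\mathbb R$, the difference of its two logits. The map $g$ is fixed and is one of the following.

- *SGC:* $g_i$ is the mean feature of the neighbors of $i$, or $0$ if $i$ is isolated. A constant coordinate may be appended to provide biases.
- *$L$-hop:* $g_i$ is any measurable, isomorphism-invariant function of the rooted subgraph induced within distance $L$ of $i$, with its features.

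Taking $g_i$ to be that entire subgraph covers every GNN with an $L$-hop receptive field.

**Margin loss.** The losses $\widehat{\mathcal L}^\gamma_a(f)$ and $\widehat{\mathcal L}^\gamma_{\rm tr}(f)$ are the averages of $\mathbf 1\{y_if(g_i)\le\gamma\}$ over $V_a$ and $V_{\rm tr}$. The expected loss is $\mathcal L_a^\gamma(f)=\Pr(y_1f(g_1)\le\gamma\mid a_1=a)$. Ties count as errors, as in [1].

## 3 Generalization of GNNs across structural patterns

Our bounds are organized around one quantity, a discrepancy in the spirit of Ben-David et al. [4].

**Definition 2 (Price of disparity).** $\Gamma(g)=\sup_f\big[\mathcal L^0_m(f)-\mathcal L_0^0(f)\big]$, where $f$ ranges over measurable functions.

**Organization.** Section 3.1 shows that $\Gamma(g)$ is the optimal structural term for learning on a single graph. Section 3.2 evaluates it for SGC, and Section 3.3 evaluates it for all $L$-hop GNNs. Related work is in Appendix A and the proofs are in Appendices B–D.

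### 3.1 What must a subgroup generalization bound pay?

Fix $\delta\in(0,1)$ and let $\bar d=2\big(np_{\max}+\ln(4n^2/\delta)\big)$. Set $\chi=\sqrt{\bar d}$ for SGC and $\chi=(1+\bar d)^L$ for an $L$-hop map, and define

$$
\zeta=\frac1{\sqrt N}+3\chi\sqrt n\Big(\frac1{|V_0|}+\frac1{|V_m|}\Big).
$$

**Theorem 1 (Subgroup generalization bound).** Each of the following holds with probability at least $1-\delta$ over the graph, features, labels and training set.

(i) Fix a prior $P$ on a measurably parameterized family of classifiers. For every posterior $Q$,

$$
\mathbb E_{f\sim Q}\widehat{\mathcal L}^0_m(f)\le \mathbb E_{f\sim Q}\widehat{\mathcal L}^0_{\rm tr}(f)+\Gamma(g)+\zeta\sqrt{D_{\rm KL}(Q\|P)+\ln(8/\delta)} .
$$

(ii) Let $g$ be vector valued, and fix $B$, $J$ and $b$. If $\|g_i\|\le B$ on $V_{\rm tr}\cup V_m$, then for every $\gamma>0$ and every ReLU network $f$ with nonzero weight matrices $W_1,\dots,W_J$ of dimensions at most $b$,

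$$
\widehat{\mathcal L}^0_m(f)\le\widehat{\mathcal L}^\gamma_{\rm tr}(f)+\underbrace{\Gamma(g)}_{\textbf{(a)}}+\underbrace{C\zeta\sqrt{\frac{B^2J^2(b+\ln J)}{\gamma^2}\prod_l\|W_l\|_2^2\sum_l\frac{\|W_l\|_F^2}{\|W_l\|_2^2}+\ln\frac8\delta}}_{\textbf{(b)}},
$$

where $C$ is a universal constant.

Conversely, for every $\eta>0$, some fixed classifier satisfies $\widehat{\mathcal L}^0_m-\widehat{\mathcal L}^0_{\rm tr}\ge\Gamma(g)-\eta-\zeta\sqrt{\ln(8/\delta)}$ with probability at least $1-\delta$.

Term **(a)** has coefficient one and does not depend on the weights or on $\epsilon_m$. Term **(b)** is the statistical error. With fixed subgroup proportions we have $np_{\max}=O(d)$, so for SGC and $d\ge1$, $\zeta=\widetilde O(N^{-1/2}+\sqrt{d/n})$ with high probability.

The theorem bounds the realized test error. The same proof covers the test loss used in [1], which averages over the test labels given the aggregated features.

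### 3.2 How large is the price under mean aggregation?

Let $\Delta=|h_0-h_m|$ and $v=\max_{a\in\{0,m\}}h_a(1-h_a)$, and define

$$
w=\max\Big\{\frac{\sqrt{2\pi}\,\sigma}{\rho},\ \sqrt{2v}\,\sigma,\ \sigma^2\Big\}.
$$

The three entries measure feature noise, fluctuation of the neighbors' labels, and the contribution of a single neighbor.

**Theorem 2 (Price for SGC).** For all parameters with $d\ge1$, in every feature dimension,

$$
\frac1{200}\min\Big\{1,\frac\Delta w\Big\}\le\Gamma_{\rm SGC}\le\min\Big\{1,\frac\Delta w\Big\}. \tag{3}
$$

Moreover, with $D\sim{\rm Bin}(n-1,d/(n-1))$,

$$
\Gamma_{\rm SGC}\ge\frac{\rho\Delta}{\sqrt{2\pi}}\ \mathbb E\big[\sqrt D\,e^{-\rho^2D/8}\big]. \tag{4}
$$

Both lower bounds are achieved by affine classifiers.

Theorems 1 and 2 give (2). As $d\to\infty$ and $\rho^2d\to0$, the right side of (4) is $(1-o(1))\rho\Delta/(\sqrt{2\pi}\sigma)$, so the constant is optimal. When $h_0>\max\{h_m,1/2\}$, the classifier achieving (4) is the Bayes classifier of the training subgroup. In this regime, successful training pays the full price.

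For $\rho\ge1/2$, our structural term is at most that of (1), even with $\epsilon_m=0$ and implied constant one. It also stays bounded as $\rho\to\infty$.

For small $\rho$, the factor $\rho^2$ in (1) is too small. Appendix C gives a sequence of CSBM-S graphs on which all error terms of that bound vanish while the generalization gap exceeds $1/4$. The extra assumptions behind (1) therefore cannot be removed without changing its form.

### 3.3 How does the price change with depth?

We now hold $\pi$, $(n-1)p$ and $(n-1)q$ fixed and let $n\to\infty$. Call $t=(y,a)$ the *type* of a node. It has law $\nu_t=\pi_a/2$. The type of a neighbor is drawn from the stochastic matrix

$$
T\big((y,a),(y',a')\big)=\frac{(n-1)\pi_{a'}}{2d}\begin{cases}p_{aa'}&y'=y,\\ q_{aa'}&y'\ne y.\end{cases}
$$

This matrix is self-adjoint on $L^2(\nu)$. Let $\lambda$ be its norm on mean-zero functions, and let $\kappa=d\lambda^2$ be the Kesten–Stigum ratio [5].

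The *$k$-hop homophily ratio* $h_a^{(k)}$ is the probability that $k$ steps of $T$ from $(y,a)$ end at label $y$. In particular $h_a^{(1)}=h_a$. Put

$$
\Delta_k=h_0^{(k)}-h_m^{(k)},\qquad s_L=\rho^2\sum_{k=0}^L\kappa^k .
$$

Let $Z_k$ be the size of generation $k$ in a Poisson$(d)$ Galton–Watson tree. Let $\Gamma_L=\lim_n\Gamma(g)$, where $g_i$ is the entire $L$-hop neighborhood. This limit exists (Appendix D). It bounds the limiting price of every $L$-hop map, including the multi-hop averages of [3].

**Theorem 3 (Price for all $L$-hop GNNs).** Suppose $\kappa\neq1$. For all $L\ge1$ and $\rho>0$,

$$
\Big|\Gamma_L-\frac{\rho}{\sqrt{2\pi}}\ \mathbb E\Big(\sum_{k=1}^LZ_k\Delta_k^2\Big)^{1/2}\Big|\le Cs_L . \tag{5}
$$

Suppose also that $h_0\ne h_m$ and, if $\kappa>1$, that $\limsup_k|\Delta_k|/\lambda^k>0$. Then

$$
\Gamma_L\asymp\min\Big\{1,\ \rho\Big(\sum_{k=1}^Ld^k\Delta_k^2\Big)^{1/2}\Big\}\asymp\min\{1,\sqrt{s_L}\}. \tag{6}
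$$

All constants depend only on $(d,\pi,T)$, and not on $L$, $\rho$ or the feature dimension.

The condition for $\kappa>1$ says that the homophily difference has a component along a slowest mode of $T$. Under the conditions of (6), the main term in (5) has order $\sqrt{s_L}$. Hence (5) identifies the exact constant whenever the price tends to zero, even if $L$ grows as $\rho$ shrinks. The main term is attained by a linear score that weights each feature at distance $k$ by $\Delta_k$.

**Summary.** After statistical error is removed, the worst-case subgroup gap is $\Gamma(g)$. For mean aggregation, it is the homophily difference measured in units of $w$. For general GNNs, the differences at all hops combine in a Euclidean norm, with weight $d^{k/2}$ at hop $k$.

## 4 Implications of the optimal bound

### 4.1 When does higher-order homophily protect deeper GNNs?

Mao et al. observe that homophily differences shrink with the number of hops, and use this to explain the benefits of depth. Theorem 3 shows how fast they must shrink to give a guarantee for all networks. Under the conditions of (6):

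- If $\kappa<1$, then $\Gamma_L\asymp\min\{1,\rho\}$ at every depth.
- If $\kappa>1$, then $\Gamma_L\asymp\min\{1,\rho\kappa^{L/2}\}$. This has constant order once $L\ge2\ln(1/\rho)/\ln\kappa$.

For example, take $\pi=(0.8,0.2)$ and $(h_0,h_1)=(0.8,0.3)$. Put $\theta_a=2h_a-1$, and let $p_{aa'}$ and $q_{aa'}$ be $d(1\pm2.5\,\theta_a\theta_{a'})/(n-1)$. On mean-zero functions $T$ has rank one, with eigenfunction $y\theta_a$ and eigenvalue $0.8$. Thus $\Delta_k=0.5\cdot0.8^{k-1}$.

For $d>25/16$, these differences decay geometrically while the price grows geometrically until it saturates. Decay of higher-order homophily differences is therefore not enough to make depth safe. An explanation must also use the architecture or the training procedure.

### 4.2 When is a homophily split out of distribution?

The out-of-distribution benchmark of [1] splits nodes by homophily. By Theorem 2, a difference in subgroup homophily can cost an SGC classifier a constant amount of accuracy exactly when $\Delta\gtrsim w$. If $\rho\ge1$ and $v\ge1/8$, this threshold is $\Delta\asymp d^{-1/2}$, regardless of feature quality. The severity of such a split should thus be measured relative to the degree.

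## 5 Conclusion & Discussion

We replaced the structural term in the subgroup bound of [1] by the optimal one, and removed the feature distance and the matching assumptions. We evaluated the new term for mean aggregation at finite graph size, and for general GNNs of every depth in the sparse limit. The remaining restrictions are listed in Appendix E.

# Appendix

## A Related work

**Generalization under structural shift.** The closest results are the subgroup bounds [1–3]. The effect of a homophily shift on particular linear models is studied in [6–8]. Bounds through divergences or transport distances between feature distributions appear in [9, 10]. Bounding a target loss by a discrepancy or by total variation is classical [4]. Our main contribution is the two-sided evaluation of this quantity, over all classifiers, in terms of homophily.

**Concentration on one graph.** Theorem 1 uses the PAC-Bayes change of measure [11] and adapts the weight perturbation argument of [12]. The extension of a function from a high-probability set follows Combes [13]. Keriven and Viegas [14] also use bounded differences on such a set to study learning from a single graph.

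**Reconstruction on trees.** Linearizing a posterior around the uninformative point, and the resulting threshold $d\lambda^2=1$, are standard ideas [5, 15, 16]. Side information is treated in [17]. Baranwal [18] proves a Kesten–Stigum dichotomy for the value of depth in the CSBM without subgroups. Theorem 3 concerns the gap between subgroups. It requires a second-order error bound for a general type matrix, uniform in depth, which we prove directly.

## B Proof details of the generalization bound

We use four standard facts. The first three hold for every real $u$.

- **(F1)** Let $\phi_1,\dots,\phi_n$ be functions of independent variables, each with range in an interval of length one. If each variable enters at most $k$ of them, then $\mathbb E e^{u\sum_i(\phi_i-\mathbb E\phi_i)}\le e^{u^2kn/8}$. This is Finner's inequality $\mathbb E\prod_i\psi_i\le\prod_i\|\psi_i\|_k$ [19] followed by Hoeffding's lemma.
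- **(F2)** If $S$ is a function of $n$ independent variables with differences bounded by $c$, then $\mathbb Ee^{u(S-\mathbb ES)}\le e^{u^2nc^2/8}$ [20].
- **(F3)** The centered mean $X$ of $N$ draws without replacement from a population in $[0,1]$ satisfies $\mathbb Ee^{uX}\le e^{u^2/(8N)}$ [21].
- **(F4)** For $u\ge0$, a standard Gaussian matrix with dimensions at most $b$ has spectral norm above $2\sqrt b+u$ with probability at most $e^{-u^2/2}$ [22].

Also, for any event $\mathcal G$,

$$
\mathbb E[\mathbf 1_{\mathcal G}e^{uX}]\le e^{u^2s^2/2}\ \text{ for all }u\quad\Longrightarrow\quad\mathbb E[\mathbf 1_{\mathcal G}e^{X^2/(4s^2)}]\le\sqrt2 . \tag{7}
$$

To see this, integrate over $u\sim\mathcal N(0,1/(2s^2))$.

### B.1 Concentration of subgroup losses

For a fixed $f$ and subgroup $a$, put

$$
\phi_i=\mathbf 1\{a_i=a\}\big(\mathbf 1\{y_if(g_i)\le0\}-\mathcal L^0_a(f)\big),\qquad S_a(f)=\sum_i\phi_i=|V_a|\big(\widehat{\mathcal L}^0_a(f)-\mathcal L^0_a(f)\big).
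$$

The $\phi_i$ have mean zero and lie in a common interval of length one.

**Lemma 1.** There is an event $\mathcal G$, not depending on $f$ or $a$, such that $\Pr(\mathcal G^c)\le\delta/(4n)$ and $\mathbb E\big[\mathbf 1_{\mathcal G}\exp\big(S_a(f)^2/(8n\chi^2)\big)\big]\le2$.

*Proof.* Generate the graph from independent uniform variables $U_{ij}$, joining $i$ and $j$ when $U_{ij}$ is at most their edge probability. It is a subgraph of $G^*=\{ij:U_{ij}\le p_{\max}\}$. Let $\mathcal G$ be the event that $G^*$ has maximum degree at most $\bar d$. Markov's inequality applied to $2^{\deg}$ gives

$$
\Pr(\mathcal G^c)\le n2^{-\bar d}e^{np_{\max}}\le\delta/(4n).
$$

Write $S=S_a(f)$ and $z_j=(y_j,a_j,x_j)$. We claim that there is a number $e_f$ with $|e_f|\le1$ such that

$$
\mathbb E[\mathbf 1_{\mathcal G}e^{u(S-e_f)}]\le e^{u^2n\chi^2/2}\quad\text{for all }u. \tag{8}
$$

*SGC.* Condition on $U$ in $\mathcal G$. Each $z_j$ enters at most $\bar d+1$ of the $\phi_i$, so (F1) applies to $S-\mathbb E[S\mid U]$. Next, $\mathbb E[\phi_i\mid U]$ depends only on $(U_{ij})_j$, so (F1) applies to $\mathbb E[S\mid U]$ with $k=2$. Together these give $\mathbb E[\mathbf 1_{\mathcal G}e^{uS}]\le e^{u^2n(\bar d+3)/8}$. Since $\bar d\ge1$, (8) holds with $e_f=0$.

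*$L$-hop maps.* Use the independent coordinates $\omega_j=(z_j,(U_{jl})_{l<j})$. Suppose $\omega,\omega'\in\mathcal G$ differ exactly on the index set $I$. Their graphs agree after $I$ is deleted. Hence $\phi_i$ is unchanged unless $i$ is within distance $L$ of $I$ in one of the two graphs. There are at most $2\chi|I|$ such nodes. So $S$ is $2\chi$-Lipschitz on $\mathcal G$ for the Hamming distance $d_H$.

Define $\tilde S(\omega)=\inf_{\omega'\in\mathcal G}\{S(\omega')+2\chi d_H(\omega,\omega')\}$, clipped to the interval of length $n$ that contains the range of $S$. This function is universally measurable, is $2\chi$-Lipschitz everywhere, and equals $S$ on $\mathcal G$. Thus $e_f=\mathbb E\tilde S$ satisfies $|e_f|\le n\Pr(\mathcal G^c)\le1$, and (F2) gives (8).

Finally, apply (7) and $S^2\le2(S-e_f)^2+2$. The expectation in the lemma is at most $\sqrt2e^{1/4}<2$. ∎

### B.2 Proof of Theorem 1(i) and the converse

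Let $X(f)=\widehat{\mathcal L}^0_0(f)-\widehat{\mathcal L}^0_{\rm tr}(f)$. Condition on everything except the choice of training set. Then (F3) and (7) give $\mathbb Ee^{NX(f)^2}\le2$.

Integrate this bound, and Lemma 1 for $a=0$ and $a=m$, over $f\sim P$. By Markov's inequality and a union bound, with probability at least $1-\delta$ the event $\mathcal G$ holds and all three prior averages are at most $8/\delta$.

Put $\mathcal K=D_{\rm KL}(Q\|P)+\ln(8/\delta)$. The change of measure $\mathbb E_QF\le D_{\rm KL}(Q\|P)+\ln\mathbb E_Pe^F$ and Jensen's inequality give, for all $Q$,

$$
|\mathbb E_QX|\le\sqrt{\mathcal K/N},\qquad|\mathbb E_QS_a|\le3\chi\sqrt{n\mathcal K}\quad(a=0,m).
$$

Consequently,

$$
\Big|\mathbb E_Q\big[\widehat{\mathcal L}_m^0-\widehat{\mathcal L}^0_{\rm tr}\big]-\mathbb E_Q\big[\mathcal L^0_m-\mathcal L_0^0\big]\Big|\le\zeta\sqrt{\mathcal K}. \tag{9}
$$

Part (i) follows from Definition 2. For the converse, apply (9) with $P=Q$ a point mass at a classifier within $\eta$ of the supremum. ∎

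Replacing each test loss by its conditional expectation given $(g_i,a_i)$ preserves its mean, its range and its locality. This proves the label-averaged version.

### B.3 Proof of Theorem 1(ii)

For $\theta\ge0$, let $f^\theta=f\,\mathbf 1\{|f|>\theta\}$. Then $yf^\theta\le0$ exactly when $yf\le\theta$. Put

$$
c_0=2\sqrt b+\sqrt{2\ln(2J)},\qquad\theta_j=2BJc_02^{-j}.
$$

The prior draws $j\ge1$ with probability $2^{-j}$, draws weights $W'\sim\mathcal N(0,4^{-j}I)$, and outputs $f_{W'}^{\theta_j}$. We work on the event of part (i) for this prior.

By homogeneity, rescale the weights and $\gamma$ so that every $\|W_l\|_2=1$. If $\gamma\ge B$, the training margin loss is one and there is nothing to prove. Otherwise take the least $j$ with $2\theta_j\le\gamma$, and put $s=2^{-j}$. Then $j\ge2$, $1/s\le8BJc_0/\gamma$ and $Jc_0s\le1/4$.

The posterior uses this $j$ and $W'=W+E$, where $E\sim\mathcal N(0,s^2I)$ is conditioned on $\max_l\|E_l\|_2\le c_0s$. This event is symmetric under $E\mapsto-E$, and it has probability at least $1/2$ by (F4). Using $\sum_l\|W_l\|_F^2\ge1$, we obtain

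$$
D_{\rm KL}(Q\|P)\le(j+1)\ln2+\frac{\sum_l\|W_l\|_F^2}{2s^2}\le\frac{\sum_l\|W_l\|_F^2}{s^2}\le\frac{64B^2J^2c_0^2}{\gamma^2}\sum_l\|W_l\|_F^2 .
$$

On inputs of norm at most $B$, the distance $e_l$ between the two networks after layer $l$ satisfies $e_l\le(1+c_0s)e_{l-1}+c_0sB$. Hence

$$
|f_{W'}-f_W|\le B\big((1+c_0s)^J-1\big)\le\theta_j .
$$

For either label $y$, it follows that

$$
yf_W\le0\ \Longrightarrow\ yf_{W'}\le\theta_j\ \Longrightarrow\ yf_W\le\gamma .
$$

Use the first implication on $V_m$ and the second on $V_{\rm tr}$, and apply part (i). ∎

## C Proof details of the price for SGC

Given $(y_1,a_1)=(y,a)$, each other node is independently a same-class neighbor with probability $p^{(a)}/2$, and an other-class neighbor with probability $q^{(a)}/2$. So the degree is $D\sim{\rm Bin}(n-1,d/(n-1))$, whatever $y$ and $a$ are. Given $D$, the number of same-class neighbors is $K\sim{\rm Bin}(D,h_a)$. Given $D\ge1$ and $K$,

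$$
g_1\sim\mathcal N\Big(\mu_{-y}+\frac KD(\mu_y-\mu_{-y}),\ \frac ID\Big).
$$

Isolated nodes contribute equally to both losses. Write $h_-\le h_+$ for the two homophily ratios. Couple the corresponding counts so that $K_+-K_-\sim{\rm Bin}(D,\Delta)$.

**Upper bound.** The price is at most the average, over $(y,D)$, of the total variation distance between the two conditional laws of $g_1$. We bound this distance in three ways.

1. Gaussians with covariance $I/D$ and means at distance $u$ are within $u\sqrt{D/(2\pi)}$ in total variation. The coupling therefore gives the bound $\rho\Delta\sqrt{D/(2\pi)}$.
2. The distance is at most that between the two binomial laws. Pinsker's inequality and $D_{\rm KL}({\rm Ber}(h')\|{\rm Ber}(h))\le(h-h')^2/(h(1-h))$ give the bound $\Delta\sqrt{D/(2v)}$ when $v>0$.
3. The distance is at most $\Pr(K_+\ne K_-\mid D)\le D\Delta$.

Since $\mathbb ED=d$ and $\mathbb E\sqrt D\le\sqrt d$, we obtain $\Gamma_{\rm SGC}\le\Delta/w$. The bound $\Gamma_{\rm SGC}\le1$ is immediate.

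**Lower bound in (3).** Consider the affine classifiers

$$
f_c(g)=\langle g-\mu_{-1},\mu_{+1}-\mu_{-1}\rangle/\rho^2-c .
$$

Let $\Xi_h=K/D+G/(\rho\sqrt D)$, where $K\sim{\rm Bin}(D,h)$ and $G$ is an independent standard Gaussian. At homophily $h$, the probability that a node is non-isolated and correctly classified is

$$
A_c(h)=\tfrac12\Pr(D\ge1,\ \Xi_h>c)+\tfrac12\Pr(D\ge1,\ \Xi_h>1-c).
$$

Both terms are nondecreasing in $h$. Ties have probability zero when $D\ge1$, so one of $\pm f_c$ has $\mathcal L_m^0-\mathcal L_0^0=A_c(h_+)-A_c(h_-)$.

Draw $c$ uniformly from $I=[h_--7w,\ h_-+7w]$, and let $F$ be its distribution function. The first term of $A_c(h)$ averages to $\frac12\mathbb E[\mathbf 1_{D\ge1}F(\Xi_h)]$. Let $\Xi'$ be $\Xi_h$ with one Bernoulli summand of $K$ removed. Differentiating the binomial law gives

$$
\frac{\partial}{\partial h}\mathbb E[F(\Xi_h)\mid D]=D\,\mathbb E\big[F(\Xi'+\tfrac1D)-F(\Xi')\mid D\big]\ge\frac{\Pr(\Xi',\,\Xi'+\frac1D\in I\mid D)}{14w}.
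$$

Suppose $h_-\le h\le h_-+\min\{\Delta,w\}$ and $D\ge d/2$. Then $1/D\le2w$, and

$$
{\rm Var}(\Xi_h\mid D)\le2\sigma^2(v+w+\rho^{-2})\le(3+1/\pi)w^2\le4w^2 .
$$

By Chebyshev's inequality, $|\Xi_h-h|\le4w$ with conditional probability at least $3/4$. On that event both $\Xi'$ and $\Xi'+1/D$ lie in $I$. Cantelli's inequality gives $\Pr(D\ge d/2)\ge d/(d+4)\ge1/5$. Integrating in $h$, we find that some $c$ satisfies

$$
A_c(h_+)-A_c(h_-)\ge\frac12\cdot\frac15\cdot\frac34\cdot\frac{\min\{\Delta,w\}}{14w}\ge\frac1{200}\min\Big\{1,\frac\Delta w\Big\}.
$$

**Proof of (4).** Let $\Phi$ be the standard Gaussian distribution function. We have

$$
A_{1/2}(h)=\mathbb E\big[\mathbf 1_{D\ge1}\Phi\big(\rho(K-D/2)/\sqrt D\big)\big].
$$

The argument of $\Phi$ has modulus at most $\rho\sqrt D/2$, and on that range $\Phi'\ge e^{-\rho^2D/8}/\sqrt{2\pi}$. Now use $K_+\ge K_-$ and $\mathbb E[K_+-K_-\mid D]=D\Delta$. ∎

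To see that $f_{1/2}$ is Bayes optimal when $h_0>1/2$, pair the terms $K=k$ and $K=D-k$ in the difference of the two class densities. Every nonzero pair has the sign of $f_{1/2}$.

**Failure of (1) without its extra assumptions.** Take two equally likely subgroups with $h_0=1$ and $h_m=0$, and let $V_{\rm tr}=V_0$. Take $d=n^{1/4}$ and scalar features with $\mu_{\pm1}=\pm\sigma/2$, so that $\rho=\sigma$. Let $f(g)=g/\sigma$ and $\gamma=1/4$.

Given $D\ge1$, the margin $yf(g)$ has law $\mathcal N(1/2,d/D)$ on $V_0$ and $\mathcal N(-1/2,d/D)$ on $V_m$. By Lemma 1, the generalization gap converges in probability to $\Phi(1/2)-\Phi(-1/4)>1/4$.

With high probability all degrees exceed $d/2$, and $\epsilon_m\le2\max_i|g_i|=O(\sigma\sqrt{\ln n})$. The structural term of (1) therefore tends to zero. The remaining terms in [1, Theorem 1], including their dependence on the weights, are $O(N^{-\alpha}\ln n)$ for each fixed $\alpha\in(0,1/4)$. They also tend to zero.

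## D Proof details of the price at depth $L$

Throughout this appendix, constants depend only on $(d,\pi,T)$. We write $y$ for the function $(y,a)\mapsto y$ on types, and put $\beta_k=T^ky$. Then $\beta_k(y,a)=y(2h_a^{(k)}-1)$ and $\|\beta_k\|_{L^2(\nu)}\le\lambda^k$. In particular $|\beta_k(t)|\le C\lambda^k$ and $|\Delta_k|\le C\lambda^k$.

### D.1 Reduction to a tree

We use the local limit theorem for sparse random graphs with finitely many types [23]. For fixed $L$ and given the root type, the typed $L$-hop neighborhood converges in law to the first $L$ generations of a Poisson$(d)$ Galton–Watson tree. In this tree, each child independently draws its type from the row of $T$ indexed by its parent's type.

The state space is countable, so the convergence holds in total variation. Attaching features does not increase that distance. Hence $\Gamma_L$ exists and equals the price on the tree.

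After a translation and a projection, we may assume that the feature of each vertex $i$ is the scalar $x_i=y_i\rho/2+\mathcal N(0,1)$. The discarded coordinates are independent noise and do not affect any likelihood ratio.

Let $P_{t,k}$ be the law of the depth-$k$ tree with features, given root type $t$, and let $\bar P_k=\sum_t\nu_tP_{t,k}$. Define

$$
r_k(t)=\frac{dP_{t,k}}{d\bar P_k}-1,\qquad R_k(t,t')=\mathbb E_{\bar P_k}[r_k(t)r_k(t')],\qquad R_{-1}=0 .
$$

Then $\sum_t\nu_tr_k(t)=0$ and $|r_k(t)|\le1/\nu_{\min}$. Put $\psi_\pm=r_L(\pm1,0)-r_L(\pm1,m)$. For every classifier,

$$
\mathcal L_m^0(f)-\mathcal L_0^0(f)=\tfrac12\mathbb E_{\bar P_L}\big[\mathbf 1_{f>0}\,\psi_++\mathbf 1_{f<0}\,\psi_-\big].
$$

Maximizing pointwise gives

$$
\Gamma_L=\tfrac12\mathbb E_{\bar P_L}\max\{0,\psi_+,\psi_-\}. \tag{10}
$$

The same formula shows that randomized classifiers do no better.

### D.2 A second-order covariance recursion

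For a matrix indexed by types, $\|\cdot\|$ denotes the $L^2(\nu\otimes\nu)$ norm. It is equivalent to the maximum norm.

**Lemma 2.** If $z=\rho^2+\|R_{k-1}\|\le1$, then

$$
\Big\|R_k-\frac{\rho^2}4yy^\top-d\,TR_{k-1}T^\top\Big\|\le Cz^2 .
$$

*Proof.* Take expectations under the following reference law. The root feature $x$ has the balanced Gaussian mixture law. Independently, the root has Poisson$(d)$ many independent subtrees of law $\bar P_{k-1}$. The density of $P_{t,k}$ with respect to this law is

$$
\Lambda_t=(1+y(t)\tau)\prod_j(1+u_j(t)),\qquad\tau=\tanh(\rho x/2),
$$

where $u_j$ is the vector $u=Tr_{k-1}$ evaluated on subtree $j$. For $k=0$ there are no subtrees, and we set $u=0$. The variable $\tau$ is symmetric, and $\varepsilon=\mathbb E\tau^2=\rho^2/4+O(\rho^4)$.

Abbreviate three arbitrary types $t_1,t_2,t_3$ by their indices, and put

$$
A_{12}=d\,\mathbb E[u(t_1)u(t_2)],\qquad A_{123}=d\,\mathbb E[u(t_1)u(t_2)u(t_3)],\qquad H_{12}=\varepsilon y_1y_2+A_{12}.
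$$

Here $A_{12}$ is an entry of $d\,TR_{k-1}T^\top$. All three quantities are $O(z)$, because $u$ is bounded. Each has $\nu$-average zero in each of its arguments.

For a Poisson$(d)$ number of independent copies of a variable $\xi$, we have $\mathbb E\prod_j\xi_j=e^{d(\mathbb E\xi-1)}$. Since $\mathbb Eu=0$, this gives

$$
\mathbb E\Lambda_1\Lambda_2=(1+\varepsilon y_1y_2)e^{A_{12}}=1+H_{12}+O(z^2),
$$

$$
\begin{aligned}
\mathbb E\Lambda_1\Lambda_2\Lambda_3&=\big(1+\varepsilon(y_1y_2+y_1y_3+y_2y_3)\big)e^{A_{12}+A_{13}+A_{23}+A_{123}}\\
&=1+H_{12}+H_{13}+H_{23}+A_{123}+O(z^2).
\end{aligned}
$$

With $X_t=\Lambda_t-1$, we obtain

$$
\mathbb EX_1X_2=H_{12}+O(z^2),\qquad\mathbb EX_1X_2X_3=A_{123}+O(z^2).
$$

Let $\bar X=\sum_t\nu_tX_t$. Averaging over any one argument removes the leading terms. Therefore every product of two or three factors from $\{X_t\}\cup\{\bar X\}$ that contains $\bar X$ has expectation $O(z^2)$.

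The density of $\bar P_k$ is $1+\bar X\ge0$, and $X_t-\bar X=(1+\bar X)r_k(t)$. The identity $1+x=(1+x)^2(1-x)+(1+x)x^2$ yields

$$
R_k(t_1,t_2)=\mathbb E\big[(X_1-\bar X)(X_2-\bar X)(1-\bar X)\big]+\mathbb E\big[r_k(t_1)r_k(t_2)(1+\bar X)\bar X^2\big].
$$

The first term is $H_{12}+O(z^2)$. The second has modulus at most $\nu_{\min}^{-2}\,\mathbb E[\bar X^2+\bar X^3]=O(z^2)$. ∎

Define the linearized covariance $R_k^{\rm lin}=\frac{\rho^2}4\sum_{j=0}^kd^j\beta_j\beta_j^\top$. It satisfies $\|R_k^{\rm lin}\|\le s_k/4$.

**Lemma 3.** If $\kappa\ne1$, there are $c,C'>0$ such that $s_L\le c$ implies $\|R_L-R_L^{\rm lin}\|\le C's_L^2$.

*Proof.* The matrix $R_k-R_k^{\rm lin}$ has average zero in each argument. On such matrices, the map $R\mapsto d\,TRT^\top$ has norm at most $\kappa$.

Take $c\le1/2$, and suppose inductively that $\|R_j\|\le s_j$ for all $j<k$, where $k\le L$. Lemma 2 applies at each step $j\le k$, with $z\le2s_j$. Hence

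$$
\|R_k-R_k^{\rm lin}\|\le4C\sum_{j=0}^k\kappa^{k-j}s_j^2\le C's_k^2 .
$$

For the last inequality, use $s_j\le s_k$ when $\kappa<1$, and $s_j\le\kappa^{j-k}s_k$ when $\kappa>1$. In both cases a convergent geometric series remains. If also $c\le3/(4C')$, then $\|R_k\|\le s_k$, which closes the induction. ∎

### D.3 Proof of (5)

If $s_L>c$, then $\Gamma_L\le1$ and the main term is at most $C\sqrt{s_L}$, so (5) holds after enlarging $C$. Assume therefore that $s_L\le c$, and draw the root type from $\nu$.

Write the sum of the features in generation $k$ as $F_k=\frac\rho2Y_k+G_k$, where $Y_k$ is the sum of the labels. Given the tree and its types, the $G_k$ are independent with laws $\mathcal N(0,Z_k)$. Define

$$
\ell(t)=\frac\rho2\sum_{k=0}^L\beta_k(t)F_k=\ell^Y(t)+\ell^G(t),
$$

where $\ell^Y$ collects the label terms and $\ell^G$ the Gaussian terms.

For $0\le j\le k$, the expected number of ordered pairs in generation $k$ whose last common ancestor lies $j$ generations above them is $d^{k+j}$. The labels of such a pair have expected product $\|\beta_j\|^2_{L^2(\nu)}\le\lambda^{2j}$. So $\mathbb EY_k^2\le d^k\sum_{j\le k}\kappa^j$. Since $\kappa\neq1$,

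$$
\|\ell^Y(t)\|_2\le C\rho^2\sum_{k=0}^L\kappa^{k/2}\Big(\sum_{j\le k}\kappa^j\Big)^{1/2}=O(s_L).
$$

The variable $\ell^G(t)$ is orthogonal to $\ell^Y(t)$, and $\mathbb E\ell^G(t)^2=R_L^{\rm lin}(t,t)$. Moreover, $\mathbb EF_k=0$ and $\mathbb E_{P_{t,L}}F_k=\frac\rho2d^k\beta_k(t)$, so

$$
\mathbb E[r_L(t)\ell(t)]=\mathbb E_{P_{t,L}}\ell(t)-\mathbb E\ell(t)=R_L^{\rm lin}(t,t).
$$

Expanding the square and applying Lemma 3 gives

$$
\mathbb E\big(r_L(t)-\ell(t)\big)^2=R_L(t,t)-R_L^{\rm lin}(t,t)+\|\ell^Y(t)\|_2^2=O(s_L^2).
$$

It follows that $\|r_L(t)-\ell^G(t)\|_2=O(s_L)$.

Now $\beta_k(y,0)-\beta_k(y,m)=2y\Delta_k$ and $\Delta_0=0$. Hence $\psi_\pm$ is within $O(s_L)$ in $L^2$ of $\pm U$, where $U=\rho\sum_{k=1}^L\Delta_kG_k$. By (10),

$$
\Gamma_L=\tfrac12\mathbb E|U|+O(s_L)=\frac\rho{\sqrt{2\pi}}\,\mathbb E\Big(\sum_{k=1}^LZ_k\Delta_k^2\Big)^{1/2}+O(s_L).
$$

The same computation with $\ell$ in place of $\ell^G$ shows that the score $\sum_k\Delta_kF_k$ attains this value up to $O(s_L)$. ∎

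### D.4 Proof of (6)

We always have $\sum_{k\le L}d^k\Delta_k^2\le C\sum_{k\le L}\kappa^k$. We claim that for each $L$, some $1\le k\le L$ satisfies

$$
d^k\Delta_k^2\ge c\sum_{j=0}^L\kappa^j\qquad\text{and}\qquad\mathbb E\sqrt{Z_k}\ge c\,d^{k/2}. \tag{11}
$$

If $\kappa<1$, take $k=1$ and use $h_0\ne h_m$.

If $\kappa>1$, self-adjointness of $T$ gives $\Delta_k/\lambda^k=c_++(-1)^kc_-+o(1)$, and the hypothesis says that $(c_+,c_-)\ne(0,0)$. So for large $L$, one of $k=L-1$ and $k=L$ satisfies the first inequality. For the finitely many remaining $L$, take $k=1$.

For the second inequality, note that $\kappa>1$ forces $d>1$. The variable $\bar Z=Z_k/d^k$ has mean one, and $\mathbb E\bar Z^2=\sum_{j=0}^kd^{-j}\le d/(d-1)$. Hölder's inequality gives $\mathbb E\sqrt{\bar Z}\ge(\mathbb E\bar Z^2)^{-1/2}$. This proves (11).

By (11) and Jensen's inequality, both the main term of (5) and $\rho(\sum_kd^k\Delta_k^2)^{1/2}$ have order $\sqrt{s_L}$. Hence (5) implies (6) whenever $s_L\le c_1$, for a sufficiently small constant $c_1$.

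Finally, $\Gamma_L$ is nondecreasing in $\rho$. Indeed, for $0<\alpha<1$, replacing each feature $x_i$ by $\alpha x_i+\sqrt{1-\alpha^2}\,\mathcal N(0,1)$ simulates the model with separation $\alpha\rho$, and randomization cannot exceed (10). If $s_L>c_1$, decrease $\rho$ until $s_L=c_1$. This bounds $\Gamma_L$ below by a positive constant, and $\Gamma_L\le1$ completes the proof. ∎

## E Limitation

Like [1, 3], we use two balanced Gaussian classes and equal mean degrees. The price is a worst case over classifiers, so a particular trained network may lose less.

For general $L$-hop maps, the statistical term in Theorem 1 is small only when $(1+\bar d)^L$ is small compared with $\sqrt n$. Theorem 3 takes $n\to\infty$ first, and its constants depend on the graph parameters. We do not treat the critical case $\kappa=1$. When $\kappa>1$ and the nondegeneracy condition fails, (5) still holds, but we do not claim a matching lower bound.
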